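\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Thompson Sampling for Stochastic Games:\\
A Short Proof of the Regret Bound and the Nash Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two main theorems of Cohen, He and Wang on Thompson Sampling in ergodic linear-quadratic $N$-player games with an unknown common drift matrix. The proof compares the posterior samples with a least-squares estimator, and the state with a stationary Ornstein--Uhlenbeck process. It needs no count of episodes, no analysis of the posterior covariance and no concentration inequality. It improves the Bayesian regret bound from $O(\sqrt{T\log T})$ to $O(\sqrt T)$, for any prior on the parameter set and independently of $N$. Under the symmetry condition on which the full-information equilibrium rests, the regret is $O(\log T)$ and the sampling strategies form a Nash equilibrium.
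\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the $N$-player stochastic differential game of \citet{CHW}. Each player steers a linear diffusion in $\R^d$ and pays a long-run average quadratic cost that depends on all the states. The drift matrix $A$ is the same for everyone, and nobody knows it. Under Thompson Sampling (TS), a player occasionally draws a matrix from the posterior given their own trajectory, and plays the full-information feedback for that matrix. \citet{CHW} obtain two theorems about this scheme. The Bayesian regret of each player is $O(\sqrt{T\log T})$, independently of $N$, and the TS strategies form a Nash equilibrium. Our purpose is to give a short proof of both.

The game with known $A$ was solved by \citet{BP}. The algorithm descends from TS with dynamic episodes, studied in discrete time by \citet{OGJ} and \citet{Gagrani}. For a single controlled diffusion, sampling-based policies are analyzed by \citet{FSB} and \citet{HF}. When only $A$ is unknown, the noise supplies all the exploration that is needed. This underlies classical consistency results for least squares \citep{MDP,DP}, and the discrete-time regret bounds of order $\log^2T$ and $\log T$ of \citet{CCK} and \citet{JP}. For episodic diffusion models, see \citet{BGHZ} and \citet{BHX}. These fast rates concern least-squares controllers. For the two theorems considered here, we know of no proof other than the original one.

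The original proof splits the regret into three terms, using the value function of the sampled matrix. One term is controlled by counting episodes through the determinant of the posterior covariance. Another is controlled by the trace of that covariance, which is estimated through an auxiliary one-shot algorithm and a deviation inequality for Markov processes. A separate coupling argument then gives the Nash property.

Our proof of the regret bound has three steps.
\begin{enumerate}[nosep]
\item Subtract from the TS state the stationary full-information state driven by the same noise. The difference solves a stable ordinary differential equation. This bounds the moments of the state, and it bounds the regret by the integrated error of the samples.
\item It\^o's formula gives a pathwise inequality for the least-squares error at time $s$. Taking moments shows that this error is of order $s^{-1/2}$.
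\item A posterior sample drawn after time $s$ is, in law, exactly as far from this estimator as $A$ is. Hence the samples inherit the rate $s^{-1/2}$.
\end{enumerate}
These steps give regret $O(\sqrt T)$ without using a value function. Completing a square then gives the logarithmic bound and the Nash property. No result of \citet{CHW} is used.

Several ingredients are borrowed. The coupling through common noise and the Lipschitz continuity of the feedback appear in \citet{CHW}, where they serve the Nash theorem. We prove them again, arranged so that the coupling also yields the moments and the regret. Bounding a Gram matrix from below by It\^o's formula, and completing the square, are standard devices of the control literature cited above. Exchanging a posterior sample with the true parameter is the method of \citet{RVR}. To make the exchange legitimate, we replace the length of an episode by a bound known at its start, as \citet{OGJ} do. Our contribution is to combine these ideas through the two inequalities \eqref{eq:pathwise} and \eqref{eq:swap}, which replace the whole analysis of episode counts and posterior covariances.

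Section~\ref{sec:full} recalls the game with known drift. Section~\ref{sec:learning} describes the algorithm and states the results, Theorem~\ref{thm:regret} (regret) and Theorem~\ref{thm:nash} (Nash equilibrium). Section~\ref{sec:examples} gives examples concerning the symmetry condition, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{The ergodic game with full information}\label{sec:full}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $|x|_R^2=x^TRx$. Let $W^1,\dots,W^N$ be independent standard Brownian motions in $\R^d$. Player $i\in[N]=\{1,\dots,N\}$ starts from a deterministic state $X_0^i$ and controls
\begin{equation}\label{eq:dyn}
dX_t^i=(AX_t^i-\alpha_t^i)\,dt+\sigma^i\,dW_t^i .
\end{equation}
With $\boldsymbol X=(X^1,\dots,X^N)$, the cost of a profile $\boldsymbol\alpha$ to player $i$ is
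\[
J^i(\boldsymbol\alpha)=\liminf_{T\to\infty}\frac1T\,\E^i\!\int_0^TF^i(\boldsymbol X_t,\alpha_t^i)\,dt,
\qquad
F^i(\boldsymbol x,a)=(\boldsymbol x-\bar{\boldsymbol x}_i)^T\mathcal Q^i(\boldsymbol x-\bar{\boldsymbol x}_i)+\tfrac12|a|_{R^i}^2 .
\]
Here $\E^i$ is player $i$'s expectation, $\bar{\boldsymbol x}_i=(\bar x_i^1,\dots,\bar x_i^N)\in\R^{Nd}$, and $\mathcal Q^i$ has $d\times d$ blocks $Q^i_{jl}$. Put $\varsigma^i=\frac12\sigma^i(\sigma^i)^T$. The following is Assumption~2.1 of \citet{CHW}.

\begin{assumption}\label{ass:game}
For every $i\in[N]$:
\begin{enumerate}[nosep,label=\textup{(A\arabic*)}]
\item The equation $\Upsilon^i\varsigma^iR^i\varsigma^i\Upsilon^i=A^TR^iA+2Q^i_{ii}$ has a unique symmetric positive definite solution $\Upsilon^i$.
\item The system $\frac12A^TR^jA\eta^j+\sum_lQ^j_{jl}(\eta^l-\bar x_j^l)=0$, $j\in[N]$, has a unique solution $(\eta^1,\dots,\eta^N)$.
\item $\sigma^i$ is invertible, $\mathcal Q^i$ and $R^i$ are symmetric, and $Q^i_{ii}$ and $R^i$ are positive definite.
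\item $\lambda_{\min}(Q^i_{ii})-\sum_{j\ne i}\|Q^i_{ij}\|\ge\rho^i$ for some $\rho^i>0$.
\end{enumerate}
\end{assumption}

Following \citet{BP}, define
\[
K^i=\varsigma^i\Upsilon^i,\qquad \Lambda^i=R^i(A+K^i),\qquad
m^i=\mathcal N\big(\eta^i,(\Upsilon^i)^{-1}\big),\qquad
\bar a^i(x;A)=Ax+K^i(x-\eta^i).
\]
Let $f^i(x,a)$ be the mean of $F^i(\boldsymbol x,a)$ when $x^i=x$ and the $x^j$, $j\ne i$, are independent with laws $m^j$. The full-information value is
\[
\lambda^i=f^i(0,0)-\tfrac12|K^i\eta^i|_{R^i}^2+\tr(\varsigma^i\Lambda^i).
\]
All these objects depend on $A$. We write $K^i(B)$, $\eta^i(B)$, and so on, when $A$ is replaced by $B$. The next proposition is a computation of \citet{BP}, repeated in Appendix~\ref{app:full}.

\begin{proposition}\label{prop:full}
Under Assumption~\ref{ass:game}, with the index $i$ suppressed,
\begin{align}
f(x,a)-\lambda
&=\tfrac12|a|_R^2+\tfrac12|K(x-\eta)|_R^2-\tfrac12|Ax|_R^2-\tr(\varsigma\Lambda)\label{eq:cost}\\
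&=\tfrac12|a-\bar a(x;A)|_R^2-\big(R\bar a(x;A)\big)^T(Ax-a)-\tr(\varsigma\Lambda).\label{eq:square}
\end{align}
The law $m$ is invariant for \eqref{eq:dyn} under the feedback $\bar a(\cdot\,;A)$, and $\int f(x,\bar a(x;A))\,m(dx)=\lambda$.
\end{proposition}

The function $v^i(x)=\frac12x^T\Lambda^ix-x^TR^iK^i\eta^i$ satisfies $\nabla v^i=R^i\bar a^i(\cdot\,;A)$ for every $i$ exactly when
\begin{equation}\label{eq:S}
\Lambda^i\text{ is symmetric for every }i\in[N].\tag{S}
\end{equation}
In that case, minimizing \eqref{eq:square} over $a$ gives the Hamilton--Jacobi--Bellman equation. Condition \eqref{eq:S} is the Sylvester equation in hypothesis (E) of \citet{BP}, under which they show that the feedbacks $\bar a^i$ form an equilibrium.

\section{Learning in the $N$-player game}\label{sec:learning}

Now $A$ is random. Let $U$ be the collection of all randomization devices. Devices of different players may be dependent. Under player $i$'s measure $\PP^i$, the elements $A,U,W^1,\dots,W^N$ are independent and $A$ has the prior law $\pi^i$. The law of $(U,W^1,\dots,W^N)$ does not depend on $i$.

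\begin{assumption}[Priors]\label{ass:prior}
The priors are carried by a Borel set $\Theta\subset\R^{d\times d}$ on which Assumption~\ref{ass:game} holds. There are positive constants such that, for all $i,j\in[N]$ and $B,B'\in\Theta$:
\begin{enumerate}[nosep,label=\textup{(\arabic*)}]
\item $\|B\|\le M_A$, $|\lambda^i(B)|\le M_\lambda$, $\|\Upsilon^i(B)\|\le M_\Upsilon$ and $|\eta^i(B)|\le M_\eta$.
\item $\|e^{(B-B'-K^i(B'))t}\|_{\op}\le e^{-ct}$ for all $t\ge0$.
\item $\pi^i\le L\pi^j$.
\end{enumerate}
\end{assumption}

This is implied by Assumption~3.1 of \citet{CHW}. There, (2) is imposed in the larger Frobenius norm, and each $\pi^i$ is a nondegenerate Gaussian $\mathcal N(\mu_0^i,\Sigma_0^i)$ truncated to $\Theta$. Such priors satisfy (3), because Gaussian densities are bounded above and away from zero on the bounded set $\Theta$. We use (3) only for Theorem~\ref{thm:nash}.

\begin{definition}\label{def:adm}
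A strategy $\alpha^i$ is \emph{admissible} if it is progressively measurable for the augmented filtration $\sigma(A,U,W_r^i:r\le t)$, if $\E^i[|\alpha_t^i|^2+|X_t^i|^2]<\infty$ for all $t$, and if there is a probability measure $\nu$ with finite second moment such that
\begin{equation}\label{eq:erg}
\lim_{T\to\infty}\frac1T\,\E^i\!\int_0^Th(X_t^i)\,dt=\int h\,d\nu
\end{equation}
for every polynomial $h$ of degree at most two, locally uniformly in $X_0^i$. An admissible profile is a \emph{Nash equilibrium} if no player $i$ can lower $J^i$ by switching alone to another admissible strategy.
\end{definition}

A deviating player is thus allowed to know $A$, which only strengthens the Nash property. The TS strategy itself uses only the player's own state and own devices.

\subsection{The Thompson Sampling algorithm}

Fix a player and suppress the index $i$. Time is divided into episodes $[t_k,t_{k+1})$ of lengths $T_k$, with $t_0=0$. At time $t_k$ the player uses a fresh device to draw $\hat A_k\in\Theta$ from the posterior. Writing $k(t)$ for the episode that contains $t$, the action is
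\[
\hat\alpha_t=\bar a(\hat X_t;\hat A_{k(t)}),
\]
where $\hat X$ is the resulting solution of \eqref{eq:dyn}. Introduce the observable matrices
\[
G_t=\int_0^t\hat X_r\hat X_r^T\,dr,\qquad
Y_t=\int_0^t(d\hat X_r+\hat\alpha_r\,dr)\hat X_r^T,\qquad
\Sigma_t=\big(\Sigma_0^{-1}+(\sigma\sigma^T)^{-1}\otimes G_t\big)^{-1}.
\]
With $T_{-1}=1$, the episodes of \citet[Section~3.1 and Algorithm~1]{CHW} are given by
\[
t_{k+1}=\inf\big\{t\ge t_k+1:\ \det\Sigma_t<\tfrac12\det\Sigma_{t_k}\ \text{ or }\ t-t_k\ge T_{k-1}+1\big\}.
\]
Let $\mathcal H_k$ be the completed $\sigma$-algebra generated by $t_0,\dots,t_k$, the path of $\hat X$ up to $t_k$, and $\hat A_0,\dots,\hat A_{k-1}$. We use only two properties of the sampling scheme. Both are immediate from its definition:
\begin{enumerate}[nosep,label=(P\arabic*)]
\item $1\le T_k\le2T_{k-1}$ for all $k\ge0$.
\item Given $\mathcal H_k$, the matrices $\hat A_k$ and $A$ have the same law.
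\end{enumerate}

\begin{remark}
By Girsanov's theorem and Bayes' formula at the bounded stopping time $t_k$, the posterior is proportional to
$\exp\big(\tr[(\sigma\sigma^T)^{-1}(Y_{t_k}B^T-\frac12BG_{t_k}B^T)]\big)\,\pi(dB)$.
For a truncated Gaussian prior, this is the truncated Gaussian from which \citet{CHW} sample. The formula plays no role below. For other priors, $\Sigma_0$ may be any positive definite matrix.
\end{remark}

\subsection{Main results}

The Bayesian regret of a strategy $\alpha$ of player $i$, with state $X$, is
\[
\Reg^i(\alpha,T)=\E^i\Big[\int_0^Tf^i(X_t,\alpha_t)\,dt-T\lambda^i(A)\Big].
\]
The letter $C$ denotes a constant, changing from line to line, that depends only on upper bounds for
\[
M_A,\ M_\Upsilon,\ M_\eta,\ 1/c,\ |X_0^i|,\ \|\sigma^i\|,\ \|(\sigma^i)^{-1}\|_{\op},\ \|(R^i)^{-1}\|_{\op},\ \max_j\|R^j\|,\ \max_j1/\rho^j .
\]
It has no further dependence on $T$, $N$, $d$ or the priors. Constants $C_p$ may also depend on $p$.

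\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{ass:game} and~\ref{ass:prior}, for every $i\in[N]$ and $T\ge2$,
\[
|\Reg^i(\hat\alpha^i,T)|\le C\sqrt T.
\]
In particular,
\begin{equation}\label{eq:CHW}
\Reg^i(\hat\alpha^i,T)\le C\min\big(\|\sigma^i\|^3\sqrt d,\,d\big)\sqrt{T\log T}.
\end{equation}
If \eqref{eq:S} holds almost surely, then $|\Reg^i(\hat\alpha^i,T)|\le C\log T$.
\end{theorem}

The bound \eqref{eq:CHW} is Theorem~3.1 of \citet{CHW}. It follows from the first bound because the minimum is at least $\min(\|(\sigma^i)^{-1}\|_{\op}^{-3},1)$. For large $T$, it even holds with $C=1$.

We now state the three steps of the proof. Adjoin standard Gaussian vectors $\zeta^1,\dots,\zeta^N$, independent of each other and of everything else. Let $X^{*,i}$ solve \eqref{eq:dyn} with
\[
\alpha_t^{*,i}=\bar a^i(X_t^{*,i};A),\qquad X_0^{*,i}=\eta^i+(\Upsilon^i)^{-1/2}\zeta^i .
\]
Given $A$, these processes are independent, and $X_t^{*,i}$ has law $m^i$ for every $t$. Suppress $i$ again, write $\|\cdot\|_p$ for the norm in $L^p(\PP^i)$, and set
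\[
\Delta_t=\big(\E\|A-\hat A_{k(t)}\|^4\big)^{1/4},\qquad
\varepsilon_t=\|\hat X_t-X_t^*\|_2+\|\hat\alpha_t-\alpha_t^*\|_2 .
\]
The next three propositions hold under Assumptions~\ref{ass:game} and~\ref{ass:prior}.

\begin{proposition}[Coupling]\label{prop:coupling}
For all $p\ge1$ and $t\ge0$, the $L^p$ norms of $X_t^*$, $\hat X_t$, $\alpha_t^*$ and $\hat\alpha_t$ are at most $C_p$, and
\[
\varepsilon_t\le C\Big(e^{-ct}+\Delta_t+\int_0^te^{-c(t-r)}\Delta_r\,dr\Big).
\]
\end{proposition}

\begin{proposition}[Least squares]\label{prop:ls}
For each $s\ge1$, there is a function $\tilde A_s$ of $(G_s,Y_s)$ with $\E\|A-\tilde A_s\|^4\le C/s^2$.
\end{proposition}

\begin{proposition}[Error of the samples]\label{prop:samples}
For all $S\ge3$, we have $\int_S^{2S}\Delta_t^4\,dt\le C/S$.
\end{proposition}

The same three propositions lead to the second theorem.

\begin{theorem}\label{thm:nash}
Let Assumptions~\ref{ass:game} and~\ref{ass:prior} hold, and let $\hat{\boldsymbol\alpha}$ be the TS profile.
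\begin{enumerate}[nosep,label=\textup{(\arabic*)}]
\item Each $\hat\alpha^i$ is admissible, and $\hat X^i$ has the limiting law of the full-information game. That is, \eqref{eq:erg} holds with $\nu=\E^i[m^i(A)]$, and for the same polynomials $h$, almost surely,
$T^{-1}\E^i[\int_0^Th(\hat X_t^i)\,dt\mid A]\to\int h\,dm^i(A)$.
\item $J^i(\hat{\boldsymbol\alpha})=\E^i[\lambda^i(A)]$ for every $i$.
\item If \eqref{eq:S} holds almost surely, then $\hat{\boldsymbol\alpha}$ is a Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
Theorem~\ref{thm:nash} contains Theorem~3.2 of \citet{CHW}, although \eqref{eq:S} is not listed among their assumptions. Read literally, their stability condition in the Frobenius norm gives $\sqrt d\le1$ at $t=0$. Then $d=1$, and \eqref{eq:S} is automatic. For general $d$, one must read that condition in the operator norm. Then \eqref{eq:S} is the identity $\bar a^i=(R^i)^{-1}\nabla v^i$, which they quote from \citet{BP} in their Proposition~2.1 and use throughout. Section~\ref{sec:counter} shows that the Nash property can fail without it. Their extra hypothesis that $K^i+(K^i)^T$ be positive definite is not needed, since it follows from Assumption~\ref{ass:prior}(2).
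\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Symmetric systems}
Condition \eqref{eq:S} holds if $d=1$. It also holds in any dimension if all $\sigma^i$ and $R^i$ are multiples of the identity and $\Theta$ consists of symmetric matrices, since $\Lambda^i$ is then a linear combination of $A$ and $\Upsilon^i$. Assumption~\ref{ass:prior} allows priors on such lower-dimensional sets.

\subsection{A rotating system}\label{sec:counter}
Take $d=2$, $\sigma^i=\sqrt2\,I$ and $F^i(\boldsymbol x,a)=\frac12|x^i|^2+\frac12|a|^2$. Let $\Theta$ be the Frobenius ball of radius $1/10$ about $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, with truncated Gaussian priors. Then $\eta=0$, $K=(I+A^TA)^{1/2}\succeq I$ and $\lambda=\tr(A+K)$. Both assumptions hold, with $c=4/5$. The singular values of $A$ are at least $9/10$, so by Theorem~\ref{thm:nash}(2) the cost of TS is at least $2\sqrt{1.81}-\sqrt2/10>5/2$.

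Now let a player use $\alpha_t=X_t$. Since $x^T(A-I)x\le-\frac9{10}|x|^2$ on $\Theta$, the state is a uniformly stable Ornstein--Uhlenbeck process, and the strategy is admissible. Its running cost is $|X_t|^2$, and $\frac d{dt}\E|X_t|^2\le4-\frac95\E|X_t|^2$. Its cost is therefore at most $20/9<5/2$. Thus \eqref{eq:S} cannot be removed from Theorem~\ref{thm:nash}(3).

\section{Conclusion and outlook}\label{sec:conclusion}

Both guarantees for TS in this game come from one fact: posterior samples are as accurate as least squares, up to a constant. The Gaussian form of the prior and the determinant rule are not used. The estimate \eqref{eq:eps} below also shows that the integrated squared errors in the state and the action are $O(\log T)$. The corresponding bounds in \citet{CHW} are of order $\sqrt{T\log T}$ and $T^{3/4}\sqrt{\log T}$, and their experiments had suggested that these were not sharp.

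The argument does rely on Assumption~\ref{ass:prior}(2), by which every sampled feedback stabilizes every possible system. Removing that assumption would require a separate stabilization argument.

\appendix
\section{Appendix}

We fix a player $i$ and omit the index unless other players are involved. Stochastic integrals are taken in the Brownian filtration enlarged at time $0$ by $A$, $U$ and the $\zeta^j$. Besides It\^o's formula, we use the Burkholder--Davis--Gundy (BDG) inequality in the following form. A continuous local martingale $V$ in a Euclidean space, with $V_0=0$ and scalar quadratic variation $\langle V\rangle$, satisfies $\|V_s\|_8^2\le c_0\|\langle V\rangle_s\|_4$ for an absolute constant $c_0$ \citep[see][]{MR}.

\subsection{Proof of Proposition~\ref{prop:full}}\label{app:full}

Expanding $F^i$ and averaging over the other players gives
\[
f(x,a)=f(0,0)+\tfrac12|a|_R^2+x^TQ_{ii}^ix+2x^T\ell,\qquad
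\ell=\sum_jQ^i_{ij}(\eta^j-\bar x_i^j)-Q^i_{ii}\eta^i .
\]
By (A1), $2Q_{ii}^i=K^TRK-A^TRA$, and then $2\ell=-K^TRK\eta$ by (A2). This proves \eqref{eq:cost}. Substituting $K(x-\eta)=\bar a(x;A)-Ax$ gives \eqref{eq:square}.

Under the feedback $\bar a$, the drift is $-K(x-\eta)$. Since $K\Upsilon^{-1}+\Upsilon^{-1}K^T=\sigma\sigma^T$, the law $m$ is invariant. Finally, \eqref{eq:square} gives
\[
f(x,\bar a(x;A))-\lambda=\big(\Lambda(x-\eta)+RA\eta\big)^TK(x-\eta)-\tr(\varsigma\Lambda),
\]
whose mean under $m$ is $\tr(\Lambda^TK\Upsilon^{-1})-\tr(\varsigma\Lambda)=0$. \qed

\subsection{An auxiliary result}

The following is a version of Lemma~A.3 of \citet{CHW}, and we follow their idea for $\Upsilon$. For $\eta$ we use the maximum norm over players, which keeps the constant independent of $N$.

\begin{lemma}\label{lem:lip}
For $B,B'\in\Theta$ and $x\in\R^d$, we have $|\bar a(x;B)-\bar a(x;B')|\le C\|B-B'\|(1+|x|)$.
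\end{lemma}

\begin{proof}
Since $\Upsilon$ and $\eta$ are bounded on $\Theta$, it suffices to show that they are Lipschitz. Put $D^j=B^TR^jB-B'^TR^jB'$, so that $\|D^j\|\le C\|B-B'\|$.

Let $H=(\varsigma R\varsigma)^{1/2}$, $P=H\Upsilon(B)H$, $P'=H\Upsilon(B')H$ and $E=P-P'$. By (A1), $P^2=H(B^TRB+2Q_{ii}^i)H$, and likewise for $P'$. Hence $P+P'\succeq I/C$ and $P^2-P'^2=HD^iH$. As $P^2-P'^2=PE+EP'$,
\[
\|E\|^2/C\le\tr\big(E(P+P')E\big)=\tr\big(E(P^2-P'^2)\big)\le C\|E\|\,\|D^i\|.
\]
Thus $\Upsilon$ is Lipschitz.

Next let $y^l=\eta^l(B)-\eta^l(B')$, and choose $j$ with $|y^j|$ maximal. Subtracting the $j$th equations in (A2) gives
\[
\big(Q^j_{jj}+\tfrac12B^TR^jB\big)y^j+\sum_{l\ne j}Q^j_{jl}y^l=-\tfrac12D^j\eta^j(B').
\]
By (A4), the left side has norm at least $\rho^j|y^j|$. Hence $|y^i|\le|y^j|\le C\|B-B'\|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupling}}

Apply Assumption~\ref{ass:prior}(2) to a vector $x$, square, and differentiate at $t=0$. This gives
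\begin{equation}\label{eq:diss}
x^T\big(B-B'-K(B')\big)x\le-c|x|^2,\qquad B,B'\in\Theta .
\end{equation}
Taking $B=B'=A$ yields $c\tr(\Upsilon^{-1})\le\tr(K\Upsilon^{-1})=\tr\varsigma$. Given $A$, the vector $X_t^*$ is thus Gaussian, with its mean and the trace of its covariance bounded by $C$. Hence $\|X_t^*\|_p\le C_p$.

Put $Z_t=\hat X_t-X_t^*$ and $\psi_t=\bar a(X_t^*;\hat A_{k(t)})-\bar a(X_t^*;A)$. By Lemma~\ref{lem:lip} and the Cauchy--Schwarz inequality, $\|\psi_t\|_p\le C_p$ and $\|\psi_t\|_2\le C\Delta_t$. The noise cancels in $Z$, and with $\hat A=\hat A_{k(t)}$,
\[
\hat\alpha_t-\alpha_t^*=\big(\hat A+K(\hat A)\big)Z_t+\psi_t,\qquad
\dot Z_t=\big(A-\hat A-K(\hat A)\big)Z_t-\psi_t .
\]
By \eqref{eq:diss}, $\frac d{dt}|Z_t|\le-c|Z_t|+|\psi_t|$ for almost every $t$. Therefore
\[
|Z_t|\le e^{-ct}|Z_0|+\int_0^te^{-c(t-r)}|\psi_r|\,dr,\qquad
|\hat\alpha_t-\alpha_t^*|\le C|Z_t|+|\psi_t| .
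\]
Taking $L^p$ norms and using $|\alpha_t^*|\le C(1+|X_t^*|)$ gives the moment bounds. Taking $L^2$ norms gives the bound on $\varepsilon_t$.\footnote{Only moments at fixed times are needed in this paper. Lemma~A.1 of \citet{CHW} asserts a bound on $\E\sup_{t\le T}|X_t|^p$ that is uniform in $T$. That stronger bound cannot hold, because a nondegenerate Ornstein--Uhlenbeck process has unbounded paths.} \qed

\subsection{Proof of Proposition~\ref{prop:ls}}

By \eqref{eq:dyn}, $Y_s=AG_s+V_s$, where $V_s=\int_0^s\sigma\,dW_t\,\hat X_t^T$. Let $\tilde A_s$ be the projection of $Y_sG_s^{-1}$ onto the ball $\{\|B\|\le M_A\}$, with $\tilde A_s=0$ if $G_s$ is singular. Write $\delta=\|A-\tilde A_s\|$ and $g=\lambda_{\min}(G_s)$. The ball is convex and contains $A$, so
\begin{equation}\label{eq:delta}
\delta\le2M_A,\qquad g\,\delta\le\|V_s\|.
\end{equation}

Let $b_t=A\hat X_t-\hat\alpha_t$. It\^o's formula gives the matrix identity
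\[
s\,\sigma\sigma^T=\hat X_s\hat X_s^T-\hat X_0\hat X_0^T-V_s-V_s^T-\int_0^s\big(b_t\hat X_t^T+\hat X_tb_t^T\big)\,dt .
\]
Path by path, evaluate both quadratic forms at a unit eigenvector $z$ of $G_s$ for the eigenvalue $g$. Since $\int_0^s(z^T\hat X_t)^2dt=g$, the Cauchy--Schwarz inequality gives
\[
\kappa s\le\xi+2\sqrt{\beta g},\qquad\text{where}\quad
\kappa=\lambda_{\min}(\sigma\sigma^T),\quad \xi=|\hat X_s|^2+2\|V_s\|,\quad \beta=\int_0^s|b_t|^2dt .
\]
Hence $\kappa^2s^2\le2\xi^2+8\beta g$. Multiplying by $\delta$ and using \eqref{eq:delta} eliminates $g$:
\begin{equation}\label{eq:pathwise}
\kappa^2s^2\,\delta\le4M_A\,\xi^2+8\beta\,\|V_s\| .
\end{equation}
Now $\langle V\rangle_s=\|\sigma\|^2\int_0^s|\hat X_t|^2dt$. The moment bounds of Proposition~\ref{prop:coupling}, with the Minkowski and BDG inequalities, give $\|\beta\|_8\le Cs$ and $\|V_s\|_8\le C\sqrt s$. Since $s\ge1$, they also give $\|\xi\|_8\le C\sqrt s$. The right side of \eqref{eq:pathwise} therefore has $L^4$ norm at most $Cs^{3/2}$, and $\|\delta\|_4\le Cs^{-1/2}$. \qed

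\subsection{Proof of Proposition~\ref{prop:samples}}

Let $s=S/3\ge1$, and suppose that episode $k$ meets $[S,2S]$. By (P1), $t_1\le2$, so $k\ge1$ and
\[
3s<t_{k+1}\le t_k+2T_{k-1}\le3t_k .
\]
Thus $s<t_k\le2S$. It follows that episode $k\ge1$ spends at most time
\[
w_k=2T_{k-1}\mathbf 1_{\{s<t_k\le2S\}}
\]
in $[S,2S]$. Since $T_{k-1}=t_k-t_{k-1}$, we have $\sum_{k\ge1}w_k\le4S$. Both $w_k$ and $\tilde A_s\mathbf 1_{\{s<t_k\}}$ are $\mathcal H_k$-measurable. Hence, by (P2),
\begin{equation}\label{eq:swap}
\begin{aligned}
\E\int_S^{2S}\|\hat A_{k(t)}-\tilde A_s\|^4dt
&\le\sum_{k\ge1}\E\big[w_k\|\hat A_k-\tilde A_s\|^4\big]\\
&=\sum_{k\ge1}\E\big[w_k\|A-\tilde A_s\|^4\big]
\le4S\,\E\|A-\tilde A_s\|^4 .
\end{aligned}
\end{equation}
Finally, $\|A-\hat A_{k(t)}\|^4\le8\|A-\tilde A_s\|^4+8\|\hat A_{k(t)}-\tilde A_s\|^4$. With Proposition~\ref{prop:ls}, this gives
$\int_S^{2S}\Delta_t^4\,dt\le40S\,\E\|A-\tilde A_s\|^4\le C/S$. \qed

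\subsection{Proof of Theorem~\ref{thm:regret}}

\textbf{Step 1: The square-root bound.}
By Proposition~\ref{prop:samples} and H\"older's inequality, $\int_S^{2S}\Delta_t\,dt\le C\sqrt S$ and $\int_S^{2S}\Delta_t^2\,dt\le C$. Sum over $S=3\cdot2^n\le T$, and use $\Delta_t\le2M_A$ on $[0,3]$. Convolution with $e^{-ct}$ has norm at most $1/c$ on $L^1(0,T)$ and on $L^2(0,T)$. Proposition~\ref{prop:coupling} therefore gives, for $T\ge2$,
\begin{equation}\label{eq:eps}
\int_0^T\varepsilon_t\,dt\le C\sqrt T,\qquad \int_0^T\varepsilon_t^2\,dt\le C\log T .
\end{equation}
By \eqref{eq:cost}, the function $q=f-\lambda$ of $y=(x,a)$ satisfies
\begin{equation}\label{eq:quad}
|q(y)-q(y')|\le C(1+|y|+|y'|)\,|y-y'|,
\end{equation}
uniformly in $A\in\Theta$. Also $\E\,q(X_t^*,\alpha_t^*)=0$, by Proposition~\ref{prop:full}. The Cauchy--Schwarz inequality and the moment bounds now give
\[
|\Reg(\hat\alpha,T)|\le\int_0^T\E\big|q(\hat X_t,\hat\alpha_t)-q(X_t^*,\alpha_t^*)\big|\,dt\le C\int_0^T\varepsilon_t\,dt\le C\sqrt T .
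\]

\textbf{Step 2: The logarithmic bound.}
Assume \eqref{eq:S}. Let $\alpha$ be any strategy, with state $X$, such that $\E\int_0^T(|X_t|^2+|\alpha_t|^2)\,dt<\infty$. Put $u_t=\alpha_t-\bar a(X_t;A)$. The last two terms of \eqref{eq:square} add up to minus the drift of $v(X_t)$, and the martingale part of $v(X_t)$ is square integrable. Hence
\begin{equation}\label{eq:ident}
\Reg(\alpha,T)=\E\big[v(X_0)-v(X_T)\big]+\frac12\,\E\int_0^T|u_t|_R^2\,dt,
\qquad\text{where } |v(x)|\le C(1+|x|^2).
\end{equation}
For TS, the first term is bounded, and $u_t=(\hat\alpha_t-\alpha_t^*)-(A+K)(\hat X_t-X_t^*)$ satisfies $\|u_t\|_2\le C\varepsilon_t$. The claim follows from \eqref{eq:eps}. \qed

\subsection{Proof of Theorem~\ref{thm:nash}}

In this proof, constants may depend on all the data of the game and on the polynomial $h$. Every polynomial of degree at most two satisfies an inequality of the form \eqref{eq:quad}.

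\subsubsection{Proof of (1): Admissibility and ergodicity}
The TS strategy is progressively measurable by construction, and Proposition~\ref{prop:coupling} gives the second moments. Let
\[
\Phi(T)=\E\Big[\int_0^T|h(\hat X_t)-h(X_t^*)|\,dt\,\Big|\,A\Big].
\]
As in Step~1 above, $\E\Phi(T)\le C\sqrt T$, locally uniformly in $X_0$. Since $\E[h(X_t^*)\mid A]=\int h\,dm(A)$, this proves \eqref{eq:erg} with $\nu=\E[m(A)]$. Moreover, $\sum_n2^{-n}\Phi(2^n)$ has finite mean and $\Phi$ is nondecreasing. So $\Phi(T)/T\to0$ almost surely, which is the conditional statement. \qed

\subsubsection{Proof of (2): The cost against TS opponents}
Let player $i$ use an admissible strategy $\alpha$, with state $X$, while the others use TS. Denote this profile by $[\hat{\boldsymbol\alpha}^{-i};\alpha]$. By \eqref{eq:erg}, $\E^i\int_0^T|X_t|^2dt=O(T)$.

Only the law of $A$ differs between $\PP^i$ and $\PP^j$, so $\PP^i\le L\PP^j$. Apply Proposition~\ref{prop:coupling} and \eqref{eq:eps} to player $j$. They show that $\hat X_t^j$ and $X_t^{*,j}$ are bounded in $L^2(\PP^i)$, and that
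\[
\E^i\int_0^T|\hat X_t^j-X_t^{*,j}|^2dt\le C\log T .
\]
By \eqref{eq:quad} and the Cauchy--Schwarz inequality, replacing every $\hat X^j$, $j\ne i$, by $X^{*,j}$ changes player $i$'s expected state cost on $[0,T]$ by $O(\sqrt{T\log T})=o(T)$. The control cost is unchanged.

Given $A$, the vectors $X_t^{*,j}$, $j\ne i$, are independent with laws $m^j$. They are also independent of $(X_t,\alpha_t)$, because they use neither $W^i$ nor $U$. After the replacement, the expected running cost is therefore exactly $\E^if^i(X_t,\alpha_t)$. Thus
\begin{equation}\label{eq:J}
J^i\big([\hat{\boldsymbol\alpha}^{-i};\alpha]\big)=\E^i[\lambda^i(A)]+\liminf_{T\to\infty}\frac{\Reg^i(\alpha,T)}T .
\end{equation}
For $\alpha=\hat\alpha^i$, the last term vanishes by Theorem~\ref{thm:regret}. \qed

\subsubsection{Proof of (3): No deviation is profitable}
It remains to show that the last term of \eqref{eq:J} is nonnegative. If $\E\int_0^T|\alpha_t|^2dt=\infty$ for some $T$, the cost is infinite. Otherwise \eqref{eq:ident} applies, and we only have to control its terminal term. The drift of $X$ is $-K(X_t-\eta)-u_t$. It\^o's formula for $(t-T+1)|X_t|^2$ on $[T-1,T]$ gives
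\[
\E|X_T|^2\le C\,\E\int_{T-1}^T\big(1+|X_t|^2+|X_t|\,|u_t|\big)\,dt .
\]
Insert this in \eqref{eq:ident}, and use Young's inequality to absorb the product $|X_t|\,|u_t|$ into $\frac12|u_t|_R^2$ and a multiple of $|X_t|^2$. We obtain
\[
\Reg(\alpha,T)\ge-C\,\E\int_{T-1}^T\big(1+|X_t|^2\big)\,dt .
\]
The right side is $o(T)$, because $T^{-1}\E\int_0^T|X_t|^2dt$ has a finite limit by \eqref{eq:erg}. \qed

\end{document}
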